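\documentclass[3p, authoryear]{elsarticle}

\usepackage[mathscr]{euscript}
\usepackage{amsthm, amsmath, amssymb}
\usepackage{tabularx}

\newtheorem{mytheorem}{Theorem}
\newtheorem{mylemma}{Lemma}
\newtheorem{mycorollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\UB}{\mathscr{UB}}
\newcommand{\LB}{\mathscr{LB}}

\begin{document}

\begin{frontmatter}


\title{Separation of lot sizing from safety stock for the lost sales system with compound Poisson demand and constant lead time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to a square-root error, what a fixed ordering cost adds to the optimal long run cost of a lost sales system.
We assume continuous review, compound Poisson demand, a constant positive lead time, and linear holding and penalty costs.
The optimum is over all nonanticipating policies, with any number of orders outstanding.
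Let $h$ be the holding cost rate and $Q$ the economic order quantity (EOQ), and suppose that no customer asks for more than $J$ units.
Then the optimal cost is within $12h\sqrt{JQ}$ of the smaller of two numbers: the cost of never ordering, and the deterministic EOQ cost $hQ$ plus the optimal cost without a fixed cost.
This holds for every lead time and every penalty.
The order $\sqrt{Q}$ cannot be improved, and no such additive law holds with backorders.
For customer sizes of finite variance we prove a similar bound with one more term, which is relatively small when the lead time spans many EOQ cycles.
For large $Q/J$, approximation guarantees proved without a fixed cost carry over with the same factor.
For long lead times and penalties that are not too small, the separation extends to joint replenishment of several items.
\end{abstract}

\end{frontmatter}

\tableofcontents


\section{Introduction} \label{SECTION_INTRO}

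A retailer usually pays a fixed cost for each order, waits for the order to arrive, and loses the customers who find the shelf empty.
If those customers waited, an $(r,q)$ policy would be optimal under Poisson demand and easy to compute (\citet{FZ_1992}), and its relation to the economic order quantity would be well understood (\citet{ZHENG_1992, AXSATER_1996}).
With lost sales the state includes the age of every outstanding order.
The model goes back to \citet{HW_1963}, but its optimal policy remains unknown (\citet{BV_2011}), and computations under periodic review show no clear structure (\citet{BBH_2015}).

Most progress concerns the model without a fixed cost.
Under periodic review, base-stock policies are asymptotically optimal for large penalties (\citet{HUH_2009}) and constant orders for long lead times (\citet{GOLDBERG_2016, XG_2016}).
For continuous review, asymptotic guarantees are given by \citet{XIN_2022} and \citet{TX_2026}.
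The closest work with a fixed cost is \citet{HU_2026}.
For unit Poisson demand, Hu proves that the best base-stock policy is within a factor $\sqrt2$ of optimal when there is no fixed cost, and that an $(r,q)$ policy or no replenishment is within a factor $1.6$ in general.
The passage from the first result to the second loses a constant factor, because a policy might use the same units both as cycle stock and as safety stock.

Our starting point is \citet{JOHNSTON_2013}, who compares the $(r,q)$ system with a system that orders in lots but is driven by a base-stock system.
The lots add $(q-1)/2$ units of average stock.
Yet when many orders may be outstanding, his upper bound on the fraction of sales lost is nearly the Erlang formula with $r+1$ servers, whatever the value of $q$.
In that bound the cycle stock gives almost no protection against stockouts.%
\footnote{We borrow this viewpoint but use none of Johnston's inequalities. His pathwise Lemma 2, which supports the upper bound, needs repair. Take $r=q=\tau=1$, with one unit on hand and one due at time $1$, and advance that delivery by $1/4$ in his second system. After a single demand at time $1/2$, the newly placed order arrives at time $1$ in the first system and at time $5/4$ in the second.}
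We ask whether \emph{any} policy can obtain substantial protection from its cycle stock.

We show that none can when lots are large compared with customer sizes.
Let $\mu$ and $\sigma^2$ be the mean and variance of demand per unit time, $h$ the holding cost rate, $p$ the penalty per unit lost, and $\tau$ the lead time.
Let $Q$ be the EOQ and $T=Q/\mu$ the EOQ cycle.
Write $C$ for the optimal cost and $C_0$ for the optimal cost without a fixed cost.
Collecting into lots of size $Q$ the orders of a policy designed for no fixed cost gives
$$
C \le \UB := \min\{\,p\mu,\; hQ + C_0\,\}.
$$
Our main results are two converses for compound Poisson demand:
\begin{align*}
\UB - C &\le (2+\sqrt2)\,h\sigma\sqrt{T} + \min\{1,T/\tau\}\,C_0 && \text{if customer sizes have finite variance,}\\
\UB - C &\le 12\,h\sqrt{JQ} && \text{if customer sizes are at most } J.
\end{align*}
The second bound contains neither $\tau$ nor $p$.
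It reduces the problem with a fixed cost to the problem without one, with relative error at most $12\sqrt{J/Q}$.

Backorder systems behave differently.
For unit Poisson demand and fixed cost $K$, an $(r,q)$ policy with backorders costs $K\mu/q+q^{-1}\sum_{y=r+1}^{r+q}G(y)$, where the newsvendor cost $G$ has second differences $O(\tau^{-1/2})$.
Let $r+1$ minimize $G$ and take $q$ of order $\tau^{1/6}$.
This shows that the fixed cost adds only $O(\tau^{-1/6})$ to the optimal cost as $\tau\to\infty$, and hence that the optimal lot size tends to infinity.

Section \ref{SECTION_REL} proves the upper bound and divides the cost of any policy into an EOQ part and a safety part.
Sections \ref{SECTION_LB} and \ref{SECTION_UNIF} prove the two converses.
Section \ref{SECTION_CONS} applies them to the timing of near-optimal orders, to $(r,q)$ policies, and to joint replenishment.

\subsection{Notation}

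Table \ref{TABLE_NOTATION} collects the main symbols.
Customers with size in $dz$ arrive at rate $\Pi(dz)$, where $\Pi$ is a nonzero finite measure on $(0,\infty)$ with finite second moment.
Information is described by a complete right-continuous filtration $(\mathcal F_t)$.
Cumulative demand $D$ is adapted, and its increments after $t$ are independent of $\mathcal F_t$.
The filtration may include randomization.

A \emph{policy} with lead time $\tau>0$ is a nonnegative, nondecreasing, left-continuous process $A$ such that $A(t)$ is integrable and $\mathcal F_{(t-\tau)^+}$-measurable.
Here $A(t)$ is the initial stock plus everything delivered before $t$.
A customer takes what is available and the rest is lost, so cumulative lost sales and on hand inventory are
\begin{equation} \label{DYNAMICS}
Y(t)=\sup_{0\le u\le t}\big(D(u)-A(u)\big)^+, \qquad l(t)=A(t)-D(t)+Y(t).
\end{equation}
The number $n(H)$ of orders placed in $[0,H]$ is the number of points of increase of $A$ in $[\tau,\tau+H]$.
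The cost of $A$ is
$$
c(A)=\limsup_{H\to\infty}\frac1H\,\E\Big[h\int_0^H l(t)\,dt+pY(H)+Kn(H)\Big],
$$
with the last term omitted when there is no fixed cost.
A subscript, as in $Y_A$, names the policy when necessary.
The symbols $O(\cdot)$ and $o(\cdot)$ in proofs refer to $H\to\infty$.
The increments of $Y$ are at most those of $D$, so shifting the argument of $\E Y(H)$ by a constant changes it by $O(1)$.

\begin{table}[h]
\centering
\caption{Notation} \label{TABLE_NOTATION}
\begin{tabularx}{\columnwidth}{|rX|}
\hline
$D(t)$, $D(u,t]$ & Demand in $(0,t]$ and in $(u,t]$. \\
$\mu$, $\sigma^2$ & $\int z\,\Pi(dz)$ and $\int z^2\,\Pi(dz)$. \\
$h$, $p$, $K$ & Holding cost rate $h>0$, penalty $p\ge0$ per unit lost, fixed cost $K>0$ per order. \\
$T$, $Q$ & $T=\sqrt{2K/(h\mu)}$ and $Q=\mu T$. The deterministic EOQ cost is $hQ$, and $K=hQT/2$. \\
$C=C(K,p,\tau)$ & Infimum of $c(A)$ over all policies. \\
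$C_0=C_0(p,\tau)$ & The same infimum without a fixed cost. By convention $C_0(p,\tau)=0$ for $\tau\le0$. \\
$\UB$ & $\min\{p\mu,\ hQ+C_0(p,\tau)\}$. \\
$w(t)$, $s(A)$ & Truncated time to the next delivery, and safety cost (Section \ref{SECTION_REL}). \\
\hline
\end{tabularx}
\end{table}

\noindent
\emph{Remark:} If demand is integer valued, requiring integer orders changes neither $C$ nor $C_0$.
Let $U$ be an independent uniform variable on $(0,1)$.
The policy $\lceil A-U\rceil$ has the same mean supply as $A$ and places no more orders.
Its lost sales are at most $\lfloor Y+U\rfloor$, which has mean $\E Y$.
By (\ref{DYNAMICS}) it costs no more than $A$.


\section{Relationship between $C$, $C_0$ and the EOQ} \label{SECTION_REL}

Suppose first that $p\ge hT$, and let $B$ be a policy of finite cost in the model without a fixed cost.
With $U$ as above, let $A(t)$ be the least point of $Q(U+\mathbb Z)$ that is not below $B(t)$.
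We call $A$ the \emph{batched version} of $B$.
Since $A\ge B$, we have $Y_A\le Y_B$ and $\E l_A(t)\le \E l_B(t)+Q/2$.

To count orders, integrate $l_B(t)\ge l_B(H)-D(H,t]$ over $t\in[H,H+\sqrt H]$.
This gives $\E l_B(H)=O(\sqrt H)$, and so $\E B(H)=\mu H-\E Y_B(H)+o(H)$.
As $n_A(H)\le 1+B(H+\tau+1)/Q$, we obtain
$$
K\,\E n_A(H)\le \tfrac12 hQH-\tfrac12 hT\,\E Y_B(H)+o(H).
$$
Thus $c(A)$ is at most $hQ$ plus the cost of $B$ with no fixed cost and with penalty $p-hT/2$.

In the other direction, let $A$ be any policy of finite cost.
For $W>0$ define
$$
w(t)=\max\{v\in[0,W]: A(t+v)=A(t)\}.
$$
We take $W=T$ unless stated otherwise.
The expected demand $\mu w(t)$ before the next delivery plays the role of cycle stock.
Removing it and the fixed costs leaves the \emph{safety cost}
$$
s(A)=\limsup_{H\to\infty}\frac1H\,\E\Big[h\int_0^H\big(l(t)-\mu w(t)\big)\,dt+pY(H)\Big].
$$
The order epochs cut $[0,H]$ into $n(H)+1$ gaps, of lengths $g_j$.
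A gap of length $g$ contributes to $\int_0^H w(t+\tau)\,dt$ at least
$$
\int_0^g\min\{T,v\}\,dv=Tg-\tfrac12T^2+\tfrac12\big((T-g)^+\big)^2 .
$$
Summing over the gaps and using $K=h\mu T^2/2$ gives
\begin{equation} \label{SPLIT}
c(A)\ \ge\ hQ+s(A)+\frac{h\mu}{2}\liminf_{H\to\infty}\frac1H\,\E\sum_j\big((T-g_j)^+\big)^2 .
\end{equation}

The epoch $t+w(t)$ is a bounded stopping time, and $l(t+w(t))\ge0$.
By (\ref{DYNAMICS}) and optional stopping,
$$
\E l(t)-\mu\,\E w(t)\ge-\E\big[Y(t+T)-Y(t)\big].
$$
The integral of the right side over $[0,H]$ is at least $-T\,\E Y(H)-O(1)$. Hence
\begin{equation} \label{S_NONNEG}
s(A)\ge0 \qquad\text{when } p\ge hT,
\end{equation}
and $C\ge hQ$ in that case.
For $p\le hT$ it follows that $C(K,p,\tau)\ge \frac{p}{hT}\,C(K,hT,\tau)\ge p\mu$, which is the cost of never ordering.
We have proved the following.

\begin{mytheorem} \label{UB_THEOREM}
If $p\le hT$, then $C=p\mu=\UB$.
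If $p\ge hT$, then $hQ\le C\le hQ+C_0(p-hT/2,\tau)$.
In both cases $C\le\UB$.
\end{mytheorem}

\subsection{Virtual demand} \label{VIRTUAL}

A \emph{virtual demand} is a process $\tilde D$ that has the law of $D$ and is built from $D$ and from auxiliary randomness $\zeta$ independent of $D$.
Given a policy $A$, use fresh randomness to draw $\tilde A$ from the conditional law of $A$ given $D$, evaluated at the path $\tilde D$.
Then $(\tilde D,\tilde A)$ has the law of $(D,A)$.
Tildes will mark the quantities of this virtual system.

The restriction of $A$ to $[0,t+\tau]$ is $\mathcal F_t$-measurable, and later demand is independent of $\mathcal F_t$. Therefore:
\begin{equation} \label{CAUSAL}
\text{given $(D,\zeta)$, the law of $\tilde A$ on $[0,t+\tau]$ depends only on $\tilde D$ on $[0,t]$.}
\end{equation}
We write $\E_D$ for integration over all randomness except $D$.
Applying $\E_D$ to the virtual system will produce policies for the real one.
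Averaging a policy and appealing to the convexity of (\ref{DYNAMICS}) is a device also used by \citet{XG_2016}.

\begin{mylemma} \label{C0_LEMMA}
For $\tau>0$, $\alpha\ge1$ and $a>0$, \\
a) $C_0(p,\alpha\tau)\le\alpha\,C_0(p,\tau)$, \\
b) $C_0(p+a,\tau)\le C_0(p,\tau)+\sigma\sqrt{2ha}$.
\end{mylemma}

\begin{proof}
Let $A$ be a policy with lead time $\tau$.

a) Keep each customer independently with probability $1/\alpha$, and let $\tilde D(t)$ be the demand kept in $(0,\alpha t]$.
This is a virtual demand, and $D(t)=\alpha\E_D\tilde D(t/\alpha)$.
By (\ref{CAUSAL}), $B(t)=\alpha\E_D\tilde A(t/\alpha)$ is a policy with lead time $\alpha\tau$.
Jensen's inequality in (\ref{DYNAMICS}) gives $Y_B(t)\le\alpha\E_D\tilde Y(t/\alpha)$, and then $l_B(t)\le\alpha\E_D\tilde l(t/\alpha)$.
So the average cost of $B$ over $[0,H]$ is at most $\alpha$ times that of $A$ over $[0,H/\alpha]$.

b) Put $\epsilon=\sigma\sqrt{h/(2a)}$ and $A'(t)=(\mu-\epsilon)^+t$.
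We claim that $A'$ costs at most $\sigma\sqrt{2ha}$ at penalty $a$.
If $\epsilon\ge\mu$, it costs $a\mu\le a\epsilon$.
Otherwise $l_{A'}(t)$ has the law of $\sup_{u\le t}X(u)$, where $X(u)=(\mu-\epsilon)u-D(u)$.
Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, the process $\exp(2\epsilon X/\sigma^2)$ is a supermartingale.
The maximal inequality gives $\E l_{A'}(t)\le\sigma^2/(2\epsilon)$.
Sales are lost at long run rate $\epsilon$, and the claim follows.

Now follow $A$ with probability $p/(p+a)$ and $A'$ otherwise.
On every horizon, the cost of this mixture at penalty $p+a$ is at most the cost of $A$ at penalty $p$ plus the cost of $A'$ at penalty $a$.
\end{proof}


\section{A lower bound for $C$} \label{SECTION_LB}

For $p\ge hT$ define
$$
\LB:=hQ+C_0(p-hT,\ \tau-T)-2h\sigma\sqrt T .
$$

\begin{mytheorem} \label{LB_THEOREM}
For compound Poisson demand of finite variance, any $\tau>0$, and $p\ge hT$, we have $\LB\le C$.
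Consequently, for every $p\ge0$,
$$
0\le\UB-C\le(2+\sqrt2)\,h\sigma\sqrt T+\min\{1,T/\tau\}\,C_0(p,\tau).
$$
\end{mytheorem}

The proof takes an arbitrary policy and strips out its cycle stock.
We run the policy on a virtual demand that never falls far behind the real demand.
From any epoch onward, the virtual demand grows in conditional mean at a rate close to $\mu$, \emph{even when the whole real demand path is given}.
The deliveries can therefore be spread out at that rate.

\subsection{Proof of $\LB$}

Fix $\theta>0$ and put $\Pi_\theta(dz)=e^{-\theta z}\Pi(dz)$.
Let $\eta$ be a compound Poisson process with jump measure $\Pi_\theta$, independent of $D$.
Its mean rate satisfies
$$
\mu_\theta=\int ze^{-\theta z}\,\Pi(dz)\ge\mu-\theta\sigma^2 .
$$
Let $R_0$ be exponential with mean $1/\theta$, independent of $(D,\eta)$.

\begin{mylemma} \label{COUPLING_LEMMA}
There is a virtual demand $\tilde D$ such that \\
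a) $\tilde D$ on $[0,t]$ is determined by $D$ and $\eta$ on $[0,t]$ and by variables independent of $(D,\eta)$, \\
b) $D(t)\le\tilde D(t)+R_0$ for all $t$, \\
c) $\tilde D-\eta$ is nondecreasing.
\end{mylemma}

\begin{proof}
We maintain a buffer $R=R_0+\tilde D-D\ge0$.
Call each jump of $D$ or of $\eta$ an event.
At an event, let $z$ and $\tilde z$ be the jumps of $D$ and $\tilde D$, and let $R$ and $R'=R-z+\tilde z$ be the buffer before and after.
The rules are as follows.
\begin{itemize}
\item At a jump of $\eta$ we have $z=0$, and $\tilde z$ is the size of that jump.
\item At a jump of $D$ with $z\le R$, set $\tilde z=0$.
\item At a jump of $D$ with $z>R$, draw $\tilde z$ from $\Pi_\theta$ restricted to $[z-R,\infty)$ and normalized. This set almost surely has positive mass.
\end{itemize}
Properties a), b) and c) hold by construction.
It remains to identify the law of $\tilde D$.

Events occur at the rate $\Lambda$ equal to the total mass of $\Pi+\Pi_\theta$.
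Suppose that $R$ is exponential with mean $1/\theta$ before an event, and put $a=R-z=R'-\tilde z$.
The joint law of $(a,z,\tilde z)$ is $\Lambda^{-1}\theta e^{-\theta a}\,da$ times
$$
\begin{cases}
\delta_0(dz)\,\Pi_\theta(d\tilde z)+\Pi_\theta(dz)\,\delta_0(d\tilde z) & \text{if } a\ge0,\\[0.6em]
\dfrac{\mathbf 1\{z\ge-a\}\,\Pi_\theta(dz)\ \mathbf 1\{\tilde z\ge-a\}\,\Pi_\theta(d\tilde z)}{\Pi_\theta[-a,\infty)} & \text{if } a<0,
\end{cases}
$$
with $0/0$ read as $0$.
This is symmetric in $z$ and $\tilde z$, so $(R',\tilde z)$ has the law of $(R,z)$.
Thus $R'$ is again exponential, $\tilde z$ has the law of $z$, and the two are independent.
By induction, the first $k$ values of $\tilde z$ and the buffer after event $k$ are mutually independent.
They are also independent of the event times.
Hence $\tilde D$ has the law of $D$.
\end{proof}

\noindent
\emph{Remark:} For unit demands, $R-\{R_0\}$ is an $M/M/1$ queue, where $\{R_0\}$ is the fractional part of $R_0$, and $\tilde D$ counts its arrivals and unused services.
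The lemma is then the form of the theorem of \citet{BURKE_1956} used by \citet{OY_2002}.
The proof is a reversibility argument in the manner of \citet{KELLY_1979}.

\begin{mylemma} \label{UNBATCH_LEMMA}
Let $0<W<\tau$, and let $A$ be a policy with lead time $\tau$.
There is a policy $B$ with lead time $\tau-W$ such that, for all $t$,
\begin{align}
\E Y_B(t)&\le\E Y_A(t+W)+\sigma\sqrt W, \label{UNBATCH_Y}\\
\E l_B(t)&\le\E l_A(t)-\mu\,\E w_A(t)+2\sigma\sqrt W+\E\big[Y_A(t+W)-Y_A(t)\big]. \label{UNBATCH_L}
\end{align}
\end{mylemma}

\begin{proof}
Take $1/\theta=\sigma\sqrt W$, and run $A$ on the virtual demand of Lemma \ref{COUPLING_LEMMA}. Define
$$
A^\circ(u)=\min_{0\le v\le W}\big\{\tilde A(u+v)-\mu_\theta v\big\},\qquad B(u)=\E_D A^\circ(u).
$$
Since $\tilde A$ is nondecreasing and lower semicontinuous, the minimum is attained, and $A^\circ$ is nondecreasing and left-continuous.
So is $B$.
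By (\ref{CAUSAL}) and Lemma \ref{COUPLING_LEMMA} a), $B(u)$ depends only on the demand up to time $(u+W-\tau)^+$.
We compute $Y_B$ and $l_B$ from (\ref{DYNAMICS}).
If $B(0)<0$, we replace $B$ by $B-B(0)$ at the end, which leaves $l_B$ unchanged and lowers $Y_B$.

Fix $u\le t$, and let $v$ be the least minimizer in $A^\circ(u)$.
Parts b) and c) of Lemma \ref{COUPLING_LEMMA} give $D(u)\le R_0+\tilde D(u+v)-\eta(u,u+v]$.
Also $\tilde D(u+v)-\tilde A(u+v)\le\tilde Y(t+W)$. Hence
\begin{equation} \label{KEY}
D(u)-A^\circ(u)\le R_0+\tilde Y(t+W)-\big(\eta(u,u+v]-\mu_\theta v\big).
\end{equation}
The variable $v$ is a function of $\tilde A$ on $[0,u+\tau]$.
By (\ref{CAUSAL}), its law given $(D,\zeta)$ depends only on $\tilde D$ on $[0,u]$.
The increments of $\eta$ after $u$ are therefore independent of $(D,v)$, and $\E_D$ annihilates the last term of (\ref{KEY}).
Almost surely, then,
$$
D(u)-B(u)\le1/\theta+\E_D\tilde Y(t+W).
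$$
As $B$ has a positive lead time, it almost surely shares no jump with $D$, and $D$ almost surely does not jump at $t$.
So the supremum defining $Y_B(t)$ may be taken over rational $u$, and (\ref{UNBATCH_Y}) follows.

Finally, choosing $v=\tilde w(t)$ in the minimum shows that
$$
A^\circ(t)\le\tilde A(t)-\mu_\theta\tilde w(t)\le\tilde A(t)-\mu\tilde w(t)+\sigma\sqrt W .
$$
Substituting this and (\ref{UNBATCH_Y}) into $\E l_B(t)=\E B(t)-\mu t+\E Y_B(t)$ proves (\ref{UNBATCH_L}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{LB_THEOREM}]
The last term of (\ref{UNBATCH_L}) has integral at most $W\,\E Y_A(H)+O(1)$ over $[0,H]$.
So for $p\ge hW$ and $\tau>W$,
\begin{equation} \label{HORIZON}
\begin{split}
&\E\Big[h\int_0^H l_B\,dt+(p-hW)Y_B(H)\Big]\\
&\qquad\le\E\Big[h\int_0^H(l_A-\mu w_A)\,dt+pY_A(H)\Big]+2h\sigma\sqrt W\,H+O(1).
\end{split}
\end{equation}
Taking $W=T$ gives
\begin{equation} \label{S_LB}
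s(A)\ge C_0(p-hT,\tau-T)-2h\sigma\sqrt T .
\end{equation}
For $\tau\le T$ this inequality follows from (\ref{S_NONNEG}).
Now (\ref{SPLIT}) gives $C\ge\LB$.
By Lemma \ref{C0_LEMMA},
$$
C_0(p-hT,\tau-T)\ge(1-T/\tau)^+\,C_0(p,\tau)-\sqrt2\,h\sigma\sqrt T .
$$
This proves the second assertion for $p\ge hT$, and Theorem \ref{UB_THEOREM} covers $p\le hT$.
\end{proof}


\section{A lower bound that is uniform in lead time and penalty} \label{SECTION_UNIF}

The term $\min\{1,T/\tau\}C_0$ in Theorem \ref{LB_THEOREM} can be large when the penalty is very high.
For bounded customer sizes it can be removed.

\begin{mytheorem} \label{MAIN_THEOREM}
Suppose that demand is compound Poisson with customer sizes at most $J$.
Then for all $K>0$, $p\ge0$ and $\tau>0$,
$$
\UB-12h\sqrt{JQ}\ \le\ C\ \le\ \UB .
$$
In particular, $C\ge(1-12\sqrt{J/Q})\,\UB$.
\end{mytheorem}

Unit Poisson demand is the case $J=1$.

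\subsection{Proof of the uniform bound}

By Theorem \ref{UB_THEOREM} we may assume $p\ge hT$.
Then $\UB\ge hQ$, so the last assertion follows from the first.
We may also assume $Q\ge144J$, since otherwise $C\ge C_0\ge\UB-hQ$ is enough.

Choose units of product, time and money so that $J=\mu=h=1$.
Then $T=Q$ and $\sigma\le1$. Put
$$
b=\sqrt Q\ge12,\qquad p'=p-T,\qquad \hat p=p'+\tau,\qquad \xi=D(\tau).
$$
We will bound $C_0(p',\tau)$ from above and $s(A)$ from below in terms of the same probability,
$$
\phi(y)=\Prob(y\le\xi\le y+2b).
$$
The upper bound is a version of the multirate Erlang formula (\citet{KAUFMAN_1981}).
We include a proof that covers arbitrary customer sizes.

\begin{mylemma} \label{ERLANG_LEMMA}
For every $S\ge0$,
$$
C_0(p',\tau)\le S-\tau+\frac{\hat p}{\Prob(\xi\le S)}\int z\,\Prob(S-z<\xi\le S)\,\Pi(dz).
$$
\end{mylemma}

\begin{proof}
Divide time into slots $((j-1)\delta,j\delta]$ with $\delta=\tau/k$, and let $D_j$ be the demand in slot $j$.
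Independently of $D$, let $(X_{-k},\dots,X_0)$ have the law of $k+1$ independent copies of $D_1$ conditioned to have sum at most $S$.
For $j\ge1$ put $V_j=S-\sum_{i=j-k}^{j-1}X_i$.
Given the past, let $X_j$ have the law of $D_1$ conditioned on $D_1\le V_j$.
A quantile coupling lets us choose $X_j\le D_j$ at time $j\delta$.

Each step resamples one coordinate of an exchangeable vector from its conditional law.
All blocks of $k+1$ consecutive $X_j$ therefore have the same law, and
$$
\E X_j=\frac{m_k}{k+1},\qquad m_k=\E\big[D(\tau+\delta)\,\big|\,D(\tau+\delta)\le S\big].
$$
On slot $j$ set $A=V_j+\sum_{i=1}^{j-1}X_i$.
This policy delivers $X_{j-k}$ at time $j\delta$, so it has lead time $\tau$.
On slot $j$ we have $A\ge\sum_{i=1}^jX_i$, and so $Y(j\delta)\le\sum_{i=1}^j(D_i-X_i)$.
Cumulative sales on entering slot $j$ are thus at least $\sum_{i=1}^{j-1}X_i$, and $l\le V_j$ on that slot.
The cost is at most
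$$
S-\frac{k}{k+1}\,m_k+p'\Big(1-\frac{m_k}{\tau+\delta}\Big).
$$
As $k\to\infty$, the law of $D(\tau+\delta)$ tends to that of $\xi$ in total variation.
The bound tends to $S-\tau+\hat p\,(1-\E[\xi\mid\xi\le S]/\tau)$.
To finish, use $\int z\,\Pi(dz)=1$ and the compound Poisson identity $\E[\xi;\,\xi\le S]=\tau\int z\,\Prob(\xi\le S-z)\,\Pi(dz)$.
\end{proof}

For the lower bound, overlapping lead time windows must not count the same lost sale twice.
We count only the last window in each cluster of high demand, a familiar device for extremes (see \citet{ALDOUS_1989}).
Define
$$
\mathcal E_y=\big\{\,\xi\ge y,\ \text{ and }\ D(u,u+\tau]<y\ \text{ for all } u\in[T,\tau]\,\big\}.
$$
The second condition is empty if $\tau<T$.
This event does not involve the policy.

\begin{mylemma} \label{WINDOW_LEMMA}
If $\hat p\,\Prob(\mathcal E_y)\ge2T$, then $s(A)\ge y-\tau$ for every policy $A$.
\end{mylemma}

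\begin{proof}
Let $P(t)=A(t+\tau)-D(t)+Y(t)$ be the inventory position at epoch $t$, before ordering.
By (\ref{DYNAMICS}),
\begin{equation} \label{WINDOW_LOSS}
Y(t+\tau)-Y(t)\ge\big(D(t,t+\tau]-P(t)\big)^+ .
\end{equation}
Let $\rho_t=t+w(t+\tau)$, the next order epoch truncated at $t+T$.
It is a stopping time, and $A(\rho_t+\tau)=A(t+\tau)$.
Optional stopping and $Y(\rho_t)\le Y(t+T)$ give
$$
\E\big[l(t+\tau)-w(t+\tau)\big]\ge\E P(\rho_t)-\tau+\E\big[Y(t+\tau)-Y(t+T)\big].
$$
The last term integrates over $[0,H]$ to $(\tau-T)\E Y(H)+O(1)$. Therefore
\begin{equation} \label{S_POSITION}
s(A)\ge-\tau+\limsup_{H\to\infty}\frac1H\Big[\int_0^H\E P(\rho_t)\,dt+\hat p\,\E Y(H)\Big].
\end{equation}

Fix $t_0\in[0,2T)$, and consider the epochs $\rho_t$ with $t=t_0+2jT\le H$, for $j=0,1,\dots$.
They are at least $T$ apart.
Mark such an epoch if $\mathcal E_y$ occurs for the demand that follows it.
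By the strong Markov property, this has probability $\Prob(\mathcal E_y)$ and is independent of $P(\rho_t)$.

By the definition of $\mathcal E_y$, two marked epochs are more than $\tau$ apart.
Their windows $(\rho_t,\rho_t+\tau]$ are thus disjoint, and by (\ref{WINDOW_LOSS}) each contains lost sales of at least $(y-P(\rho_t))^+$.
Taking expectations and integrating over $t_0$ gives
$$
2T\,\E Y(H+T+\tau)\ge\Prob(\mathcal E_y)\int_0^H\E\big(y-P(\rho_t)\big)^+\,dt .
$$
Under the hypothesis, the bracket in (\ref{S_POSITION}) is therefore at least $yH-O(1)$.
\end{proof}

\begin{mylemma} \label{CLUSTER_LEMMA}
If $y\ge\tau+5\tau/b$, then $\Prob(\mathcal E_y)\ge0.7\,\phi(y)$.
\end{mylemma}

\begin{proof}
We may assume $\tau\ge T$.
Condition on the unordered list of sizes of the customers in $(0,\tau]$, and suppose that their sum $\xi$ lies in $[y,y+2b]$.
Their arrival epochs are then independent and uniform.
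So the process
$$
M(u)=\frac{D(u)-D(\tau,\tau+u]}{u},\qquad T\le u\le\tau,
$$
is a difference of two independent reverse martingales.
Its mean is $m=\xi/\tau-1\ge5/b$.
Since sizes are at most $1$,
$$
\operatorname{Var}M(T)\le\frac{\xi/\tau+\sigma^2}{T}\le\frac{2+m}{b^2}.
$$
By Kolmogorov's inequality, the conditional probability that $\inf_u M(u)\le2/b$ is at most
$$
\frac{2+m}{(bm-2)^2}\le\frac{2+5/12}{9}<0.3 .
$$
Here we used that the left side decreases in $m$, and that $b\ge12$.
On the complementary event, $D(u,u+\tau]=\xi-uM(u)<\xi-2b\le y$ for all $u\in[T,\tau]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{MAIN_THEOREM}]
Put $y_0=\tau+5\max\{\tau/b,\,b\}$ and
$$
\mathcal Y=\{\,y\ge y_0:\ 0.7\,\hat p\,\phi(y)\ge2T\,\}.
$$
This set is bounded.
Let $y^*$ be its supremum, or $y_0$ if it is empty.

Take $y>y^*$.
Since $(y_0-\tau)^2\ge25\tau$, Chebyshev's inequality gives $\Prob(\xi\le y)\ge0.96$.
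Since sizes are at most $1$,
$$
\int_{y+1}^{y+2b}\!\int z\,\Prob(S-z<\xi\le S)\,\Pi(dz)\,dS\le\sigma^2\phi(y)<\frac{2b^2}{0.7\,\hat p}.
$$
Apply Lemma \ref{ERLANG_LEMMA} at a point $S\in[y+1,y+2b]$ where the inner integral is at most its average.
Letting $y\downarrow y^*$ gives
\begin{equation} \label{C0_UB}
C_0(p',\tau)\le y^*-\tau+2b+\frac{2b^2}{0.7\cdot0.96\,(2b-1)}\le y^*-\tau+3.56\,b .
\end{equation}

Let $A$ be any policy of finite cost.
If $\mathcal Y$ is not empty, Lemmas \ref{WINDOW_LEMMA} and \ref{CLUSTER_LEMMA} give
$$
s(A)\ge y^*-\tau\ge C_0(p',\tau)-3.56\,b .
$$
If $\mathcal Y$ is empty, then $y^*-\tau=5b\max\{\tau/T,1\}$.
So (\ref{C0_UB}) gives $\min\{1,T/\tau\}\,C_0(p',\tau)\le8.56\,b$.
By (\ref{S_LB}) and Lemma \ref{C0_LEMMA} a),
$$
s(A)\ge(1-T/\tau)^+\,C_0(p',\tau)-2b\ge C_0(p',\tau)-10.56\,b .
$$
Finally, $C_0(p',\tau)\ge C_0(p,\tau)-\sqrt2\,b$ by Lemma \ref{C0_LEMMA} b), and $10.56+\sqrt2<12$.
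In the original units we have shown that
\begin{equation} \label{S_UNIFORM}
s(A)\ge C_0(p,\tau)-12h\sqrt{JQ}\qquad\text{when } p\ge hT \text{ and } Q\ge144J .
\end{equation}
The theorem follows from (\ref{SPLIT}).
\end{proof}

\noindent
\emph{Remark:} The order $\sqrt Q$ in Theorem \ref{MAIN_THEOREM} cannot be improved.
Take unit Poisson demand with $h=\mu=1$, $\tau=16Q$, and $Q$ large.
Combining (\ref{WINDOW_LOSS}) with $l(t+\tau)\ge(P(t)-D(t,t+\tau])^+$ gives the newsvendor bound $C_0(16Q,\tau)\ge\min_y\E|\xi-y|$.
The right side is asymptotic to $\sqrt{2\tau/\pi}$, so it eventually exceeds $3\sqrt Q$.
Lemma \ref{C0_LEMMA} b) gives $C_0(p,\tau)\le\sqrt{2p}$, and in particular $C_0(2Q,\tau)\le2\sqrt Q$.
Hence one of the $28$ penalties $p=2.5Q,3Q,\dots,16Q$ satisfies $C_0(p,\tau)-C_0(p-Q/2,\tau)\ge\sqrt Q/28$.
At that penalty $\UB=Q+C_0(p,\tau)$, and Theorem \ref{UB_THEOREM} gives $\UB-C\ge\sqrt Q/28$.


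\section{Consequences} \label{SECTION_CONS}

\subsection{The timing of near-optimal orders}

When $Q/J$ is large and the item is clearly worth stocking, a near-optimal policy must order about once per EOQ cycle, whatever the lead time.

\begin{mycorollary} \label{TIMING_COR}
Suppose that customer sizes are at most $J$, that $p\ge3hT$, and that $\kappa:=3(J/Q)^{1/4}<1/2$.
Let $A$ be a policy with $c(A)\le C+h\sqrt{JQ}$ whose order frequency $\nu=\lim_H\E n(H)/H$ exists. Then
$$
\frac{1-\kappa}{1+\kappa}\le\nu T\le\frac{1+\kappa}{1-\kappa}
\qquad\text{and}\qquad
\liminf_{H\to\infty}\frac1H\,\E\sum_j|g_j-T|\le8\kappa ,
$$
where the $g_j$ are the gaps between orders in $[0,H]$.
\end{mycorollary}

\begin{proof}
Lemma \ref{C0_LEMMA} b) gives $C_0\le\sqrt{2hJp\mu}\le p\mu/3$, and so $p\mu\ge2hQ+C_0$.
For $0<a\le2$, the fixed cost $a^2K$ has EOQ $aQ$, and Theorem \ref{MAIN_THEOREM} gives
$$
c(A)+(a^2-1)K\nu\ge ahQ+C_0-12h\sqrt{2JQ}.
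$$
Use $c(A)\le hQ+C_0+h\sqrt{JQ}$ and $1+12\sqrt2<18$, and divide by $hQ$.
The result is $(a^2-1)\nu T/2\ge a-1-2\kappa^2$.
The choices $a=1\pm2\kappa$ give the bounds on $\nu T$.

By (\ref{SPLIT}) and (\ref{S_UNIFORM}),
$$
\liminf_{H\to\infty}\frac1H\,\E\sum_j\big((T-g_j)^+\big)^2\le26\,T\sqrt{J/Q}\le3\kappa^2T .
$$
Since $\nu T\le3$, the Cauchy--Schwarz inequality gives $\liminf_H H^{-1}\E\sum_j(T-g_j)^+\le3\kappa$.
Now use $\sum_j|g_j-T|=2\sum_j(T-g_j)^++H-(n(H)+1)T$ and $1-\nu T\le2\kappa$.
\end{proof}

\subsection{Approximation guarantees and $(r,q)$ policies}

\begin{mycorollary} \label{TRANSFER_COR}
a) Suppose that customer sizes are at most $J$, that $\alpha>1$, and that $Q\ge J\,\big(12\alpha/(\alpha-1)\big)^2$.
If a policy costs at most $\alpha C_0$ without a fixed cost, then the cheaper of its batched version and never ordering costs at most $\alpha C$. \\
b) For unit Poisson demand and $Q\ge1681$, either never ordering or an $(r,q)$ policy with $q=\lfloor Q\rfloor$ costs at most $\sqrt2\,C$.
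\end{mycorollary}

\begin{proof}
If $p\le hT$, never ordering is optimal.
Otherwise $p\mu\ge hQ$, and
\begin{equation} \label{TRANSFER}
\min\{p\mu,\ hQ+\alpha C_0\}\le\alpha\,\UB-(\alpha-1)hQ\le\alpha\big(\UB-12h\sqrt{JQ}\big)\le\alpha C .
\end{equation}
This proves a).

For b) we use two results of \citet{HU_2026} for unit Poisson demand (Theorem 1 and the paragraph after Corollary 1 in the first version).
Let $S\ge0$ be an optimal base-stock level without a fixed cost, where $S=0$ means never ordering, and let $C_{\mathrm{BS}}$ be its cost.
First, $C_{\mathrm{BS}}\le\sqrt2\,C_0$.
Second, if $S\ge1$, the $(r,q)$ policy with $r=S-1$ and $q=\max\{1,\lfloor Q\rfloor\}$ costs at most $C_{\mathrm{BS}}+hQ$.
Hu's benchmark uses integer policies based on the demand history and independent randomization.
It is no larger than our $C_0$, as one sees by replacing $A$ with $\E[A\mid D]$ and rounding as in Section \ref{SECTION_INTRO}.
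Now apply (\ref{TRANSFER}) with $\alpha=\sqrt2$, for which $12\alpha/(\alpha-1)<41$.
\end{proof}

\subsection{Joint replenishment}

Consider finitely many items, each with its own parameters $\mu_i,\sigma_i,h_i,p_i,\tau_i$.
Their demands form a multivariate compound Poisson process of finite variance, so they may be dependent.
An order for a set $I$ of items costs $K(I)\ge0$.
We assume only that $K(\{i\})>0$ for each item.
Here $C$ and $C_0$ denote the optimal costs of the whole system with and without these charges.

A \emph{calendar} on $[0,H]$ is a finite list of order epochs and item sets.
Its deterministic cost is the sum of its order charges, plus $h_i\mu_ig^2/2$ for each item $i$ and each gap $g$ into which the orders containing $i$ cut $[0,H]$.
Let $F(H)$ be the infimum of this cost.
Adding the charge for one order of all items makes $F$ subadditive.
So $C_{\det}=\lim_H F(H)/H$ exists and is approached by periodic calendars.
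This is the value of the deterministic joint replenishment problem, for which see \citet{ROUNDY_1985}.

\begin{mytheorem} \label{JRP_THEOREM}
Put $W_i=2\sqrt{K(\{i\})/(h_i\mu_i)}$.
Suppose that $p_i\ge h_iW_i$ for all $i$ and that $\varepsilon:=\max_iW_i/\tau_i<1$. Then
$$
C_{\det}+(1-\varepsilon)\,C_0-(2+\sqrt2)\sum_ih_i\sigma_i\sqrt{W_i}\ \le\ C\ \le\ C_{\det}+(1+\varepsilon)\,C_0 .
$$
The upper bound holds even for the infimum over policies whose calendar is fixed before any demand is seen.
\end{mytheorem}

\begin{proof}
Consider a gap $g>W_i$ of item $i$.
Cut it into $k=\lceil g/W_i\rceil$ equal parts by inserting orders for $i$ alone, each at charge $h_i\mu_iW_i^2/4$.
Its cost, divided by $h_i\mu_i$, becomes
\begin{equation} \label{REFINE}
\frac{(k-1)W_i^2}{4}+\frac{g^2}{2k}\ \le\ W_ig-\frac{W_i^2}{2}\ =\ \int_0^g\min\{W_i,v\}\,dv\ \le\ \frac{g^2}{2}.
\end{equation}
The first inequality holds at $g=(k-1)W_i$ and at $g=kW_i$ for every $k\ge2$, and between them by convexity.

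For the lower bound, take any policy of finite cost and define $w_i$ with $W=W_i$.
Applying (\ref{REFINE}) to its realized calendar shows that its order charges in $[0,H]$, plus $\sum_ih_i\mu_i\int_0^Hw_i\,dt$, are at least $F(H)-O(1)$.
Now sum (\ref{HORIZON}) over the items.
The policy costs at least $C_{\det}-2\sum_ih_i\sigma_i\sqrt{W_i}$ plus the optimal cost without order charges at penalties $p_i-h_iW_i$ and lead times $\tau_i-W_i$.
The constructions in Lemma \ref{C0_LEMMA} compare costs on each finite horizon, so they can be applied item by item and summed.
Part b) restores the penalties $p_i$.
Part a), with the common factor $\alpha=1/(1-\varepsilon)$, restores lead times of at least $\tau_i$.
This gives the lower bound.

For the upper bound, Lemma \ref{C0_LEMMA} a) supplies policies $B_i$ with lead times $(1+\varepsilon)\tau_i$ whose total cost without order charges exceeds $(1+\varepsilon)C_0$ by arbitrarily little.
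Take a periodic calendar whose cost is close to $C_{\det}$.
By (\ref{REFINE}) we may assume that every gap of item $i$ is at most $W_i$.
Give the calendar an independent uniform phase.
Let $v_i(t)\le W_i$ be the time from $t$ to the next scheduled delivery of item $i$, and set $A_i(t)=B_i(t+v_i(t))$.
This policy has lead time $\tau_i$ and orders only on the calendar.
Since $A_i\ge B_i$, we have $Y_{A_i}\le Y_{B_i}$ and
$$
l_{A_i}(t)\le l_{B_i}(t+v_i(t))+D_i(t,t+v_i(t)] .
$$
The law of $v_i(t)$ does not depend on $t$, and $h_i\mu_i\E v_i(t)$ is the deterministic holding cost rate of item $i$ under the calendar.
Averaging over $t$ and summing over the items completes the proof.
\end{proof}


\section{Conclusions} \label{SECTION_CONCL}

For compound Poisson demand with bounded customer sizes and a constant lead time, lot sizing and safety stock can be planned separately.
One solves the lost sales problem without a fixed cost, collects its orders into lots of the EOQ size, and compares the result with never ordering.
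No policy improves on this by more than $12h\sqrt{JQ}$, at any lead time or penalty.

The results reduce $C$ to $C_0$ and do not evaluate $C_0$ itself.
The constants are not optimized, and Theorem \ref{MAIN_THEOREM} is informative only when $Q>144J$.
For unbounded customer sizes, and for several items, our bounds keep a term proportional to the ratio of cycle length to lead time.
Finally, Corollary \ref{TRANSFER_COR} lowers the factor $1.6$ of \citet{HU_2026} to $\sqrt2$ only for $Q\ge1681$.
We leave open whether $\sqrt2$ holds for every fixed cost.


\end{document}
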